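\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\en}{\mathsf{en}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}

\title{Two Passes and a Sample:\\ WOR Sampling Simulates Every Label-Invariant Streaming Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Composable sketches can produce a weighted without-replacement (WOR) sample of keys in two passes: the first selects the keys and the second counts them. We show that, up to polynomial factors, such a sample and a small table of sums are all that is needed for any estimation or sampling task that does not depend on how keys are labeled. Suppose that some algorithm solves the task on insertion-only streams over a large key domain $[N]$, with $P$ passes, $s$ bits and error $\delta$, and outputs at most $k$ keys. Then a two-pass linear sketch of size $\poly(P,s,k,\log N,1/\eps)$ solves it with error $O(\delta)+\eps$. The sketch is composable, accepts deletions, and is the same for all tasks. If the given algorithm accepts deletions, the constant factor disappears and promise problems are covered too. Since one pass is known not to suffice, the pass hierarchy for label-invariant tasks has exactly two levels.
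\end{abstract}

\section{Introduction}

Many datasets arrive as a stream, or a distributed collection, of {\em elements} $(x,\Delta)$, each of which adds $\Delta$ to the {\em frequency} $\nu_x$ of a key $x$. When the table of frequencies is too large to build, a common substitute is a weighted sample of its rows. The two-pass WORp method of Cohen, Pagh and Woodruff~\cite{CPW} obtains one with composable sketches. Its first pass uses heavy hitters to locate a WOR sample weighted by $|\nu_x|^p$, and its second pass collects the exact frequencies of these keys.

\paragraph{The case for samples:}
A sample is drawn once and then serves many queries. On realistic data it serves more of them than worst-case analysis suggests~\cite{CGP}. Still, an algorithm designed for a single task has options that a sampler lacks. It can make many adaptive passes, keep a state that cannot be merged, and exploit the absence of deletions. We ask how much these options are worth.

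\paragraph{The case for label invariance:}
When keys carry structure, they are worth a great deal. Binary search finds the median key with logarithmically many passes and bits, while any constant number of passes requires polynomial space~\cite{GM}. But keys such as queries or user identifiers are usually opaque, and a task should then commute with renaming them. Frequency moments, sums $\sum_x f(\nu_x)$, entropy, symmetric norms, tail norms and quantiles of the frequencies all have this property. So does sampling, with or without replacement, by any function of frequency.

\paragraph{Related work.}
The question of which frequency statistics have small summaries goes back to~\cite{AMS}. It has been studied one family at a time, including monotone sums~\cite{BO10}, symmetric norms~\cite{BBCKY}, L\'evy exponents~\cite{PW,Wang}, and samplers for particular weight functions~\cite{JW,CPW,WXZ}. Many of these algorithms build on the subsampled heavy hitters of~\cite{IW}. Closest to our result is that of Braverman, Chestnut, Woodruff and Yang~\cite{BCWY}. For sums $\sum_x f(\nu_x)$ with $f$ outside a class of ``nearly periodic'' functions, they show that a second pass can help and that further passes do not. Their proof goes through growth conditions on $f$, which have no counterpart for a general task.

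General simulation theorems turn algorithms that already accept deletions into linear sketches~\cite{LNW,AHLW}, under conditions discussed in~\cite{KP}. They do not reduce the number of passes. Symmetry is known to limit adaptivity in other models, such as query algorithms~\cite{BKS} and two-party protocols on Boolean strings~\cite{GKS}. Here the frequencies can be polynomially large, and a protocol can exploit additive relations among them.

\paragraph{Contributions:}
We prove that one two-pass sampling sketch simulates every multi-pass insertion-only algorithm for every label-invariant task, with polynomial overhead (Theorem~\ref{main:thm}). No continuity or other regularity of the task is assumed, and the task can be chosen after the data has been read. Conversely, a polynomial lower bound for this one sketch gives a polynomial lower bound on passes times space for all algorithms. For algorithms that accept deletions we obtain a simulation with only additive loss (Theorem~\ref{promise:thm}).

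The sample is weighted by a function of frequency that is learned from the data in the first pass. The main technical step shows that a small-space algorithm cannot distinguish the data from a calibrated inverse-probability reconstruction. It rests on a second-order version of the lower bound for multi-party set disjointness (Lemma~\ref{swap:lem}).

These are results about sketch size. The polynomial has a large degree, decoding uses exhaustive search, and we do not charge for shared hash functions.

\section{Preliminaries}

\subsection{Tasks and algorithms}

Keys come from $[N]$, and $L=\log_2N$. Fix $n\le N^{1/3}$. A frequency vector $\nu$ is {\em legal} if its entries are nonnegative integers with sum at most $n$. Thus the key domain is polynomially larger than the data, as it is when keys are strings.

An {\em output} consists of a $k$-tuple over $[N]\cup\{\bot\}$ and a point of a separable metric space $Y$ with distances at most $1$. Two outputs are at distance $1$ if their tuples differ, and otherwise at the distance of their points. Let $W$ be the resulting Wasserstein distance between distributions of outputs. It is jointly convex and at most the total variation (TV) distance.

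A {\em task} assigns to each legal $\nu$ a distribution $\mu(\nu)$ of outputs whose keys lie in the support of $\nu$. It is {\em label-invariant} if permuting the keys of $\nu$ permutes the keys of $\mu(\nu)$ in the same way. For a sampling task, $Y$ is a single point and $W$ is the TV distance. To estimate a statistic $f(\nu)\ge0$, take $k=0$, let $\mu(\nu)$ be the point mass at $f(\nu)$, and let distinct $a,b\ge0$ be at distance $\min\{1,|\ln(a/b)|\}$.

A {\em $(P,s)$-algorithm} reads its stream $P$ times and keeps $s$ bits between elements. Its transition and output maps are arbitrary and may depend on a random string, which is not charged. It has {\em error $\delta$} if, on every stream of positive elements with a legal frequency vector $\nu$, its output distribution is within $\delta$ of $\mu(\nu)$ in $W$.

Fix a label-invariant task, such an algorithm $\mathcal A$, and $\eps\in(0,1/2)$. Put
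\[
Z=(Ps+k+L)/\eps .
\]
We write $a\lesssim b$ for $a\le Z^{O(1)}b$, with an absolute exponent. If $Z\ge N^{1/3}$ or $N=O(1)$, a sketch of size $Z^{O(1)}$ can store $\nu$. We therefore assume that $N$ is large and $Z<N^{1/3}$. In particular $n^2/N\le\eps$.

\subsection{Datasets with names}

A {\em dataset} is a multiset of {\em items}, each with a positive integer frequency and a {\em name} in $[N]\cup\{\bot\}$. The total frequency is at most $n$, and names may repeat. Items named $\bot$ are {\em unnamed}, and we identify a multiset of integers with a dataset of unnamed items. The vector $\nu$ is the dataset with an item $(\nu_x,x)$ for each $x$ in its support. We write $+$ for multiset union.

To define $\mu(y)$ for a dataset $y$, place its items on distinct keys, draw an output of the task, and replace each key in it by the name of its item. By label invariance the placement does not matter. If $y$ is random, $\mu(y)$ is the mixture. The {\em named output} of $\mathcal A$ on a stream for $y$ is defined by the same replacement, with $\bot$ for unoccupied keys. Its distribution is within $\delta$ of $\mu(y)$. We write
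\[
y\approx_j y' \quad\text{if}\quad W(\mu(y),\mu(y'))\le 2j\delta+O(\eps).
\]
So $y\approx_1y'$ whenever there are random streams for $y$ and $y'$ on which the named outputs of $\mathcal A$ are within $O(\eps)$ in TV distance. By convexity we may prove $\approx_j$ conditionally on any random variable, and we may ignore events of probability $O(\eps)$.

A {\em $\gamma$-thinning} of $y$ contains each item independently with probability $\gamma$. Erasing the names of these items changes $\mu(y)$ by at most $k\gamma$ in TV distance.

\subsection{The frequency norm}

Let $\e(t)=e^{2\pi it}$. For a multiset $z$ of frequencies and an integer $v$, define
\begin{equation}\label{norm:eq}
E_z(\theta)=1+\sum_{a\in z}|1-\e(\theta a)|^2,\qquad
\|v\|_z=\sup_{\theta\in[0,1]}\frac{|1-\e(\theta v)|}{\sqrt{E_z(\theta)}} .
\end{equation}
The function $\|\cdot\|_z$ is even and subadditive, and we call it a norm. It measures how visible the frequency $v$ is against the background $z$. If $z$ consists of $m$ ones, then $\|v\|_z=\Theta(\min\{1,|v|/\sqrt m\})$. If all entries of $z$ are even, then every odd number has norm $2$.

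When $z$ has sum at most $N$, the function $E_z$ is $4\pi N$-Lipschitz and at least $1$. To compare such functions up to constant factors, it suffices to do so on the {\em grid} of multiples of $N^{-2}$.

Our sketch computes a function $\widehat E=\Theta(E_\nu)$. The {\em working norm} $\|\cdot\|$ is given by~\eqref{norm:eq} with $\widehat E$ in place of $E_z$. A multiset $z$ with sum at most $n$ is {\em $\Gamma$-good} if $\|\cdot\|_z$ and $\|\cdot\|$ agree within a factor $\Gamma\ge1$. The {\em level} $p(v)$ of $v\in[n]$ is the power of two with $p(v)/2<\|v\|^2\le p(v)$. Since $1\le E_\nu\le5n$, there are $O(L)$ levels. The following facts are proved in Appendix~\ref{norm:sec}.

\begin{lemma}\label{norm:lem}
Let $z$ be a multiset with sum at most $n$.
\begin{enumerate}
\item[(a)] $\sum_{v\in z}\|v\|_z^2=O(L^3)$. In particular, $\sum_x\|\nu_x\|^2\lesssim1$.
\item[(b)] If $E_z=\Theta(E_\nu)$, a $\gamma$-thinning of $z$ is $O(\sqrt{L/\gamma})$-good with probability at least $1-1/N$.
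\item[(c)] Each level $p$ has a list of $O(L^3)$ integers in $[n]$, called {\em atoms}, of norm $O(L\sqrt p)$, such that every $v\in[n]$ of level $p$ is the sum of a sublist. The lists depend only on the working norm.
\end{enumerate}
\end{lemma}

\subsection{Relations and their cost}

A {\em formal sum} is an expression $u=\sum_{v\in[n]}u_v[v]$ with integer coefficients. Multisets are the formal sums with nonnegative coefficients. Define the value, the length and (for multisets) the energy by
\[
\val(u)=\sum_vu_vv,\qquad |u|=\sum_v|u_v|\,\|v\|,\qquad \en(u)=\sum_vu_v\|v\|^2 .
\]
Note that $\|\val(u)\|\le|u|$. A {\em relation} is a formal sum of value $0$. Let
\[
\cost(u)=\min\Big\{\sum_i|\rho_i|^2 : u=\sum_i\rho_i,\ \text{each $\rho_i$ a relation}\Big\},
\]
with $\cost(u)=\infty$ if $u$ is not a relation. The cost is even and subadditive.

For $v\in[n]$, fix a sublist of atoms as in Lemma~\ref{norm:lem}(c) and let $\lambda(v)$ be its formal sum. Put $\lambda(0)=0$ and $\lambda(-v)=-\lambda(v)$. Then $\val(\lambda(v))=v$ and $|\lambda(v)|\lesssim\|v\|$. The atoms span a real vector space of dimension $D=O(L^4)$, on which length is within a factor $\sqrt D$ of a Euclidean norm. Hence, for independent symmetric random vectors $X_i$ in this space, and for fixed vectors $u_i$ with independent random signs,
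\begin{equation}\label{moments:eq}
\E\Big|\sum_iX_i\Big|^2\lesssim\sum_i\E|X_i|^2,\qquad
\E\Big|\sum_i\pm u_i\Big|^4\lesssim\Big(\sum_i|u_i|^2\Big)^2 .
\end{equation}

\begin{lemma}\label{walk:lem}
If $\rho$ is a sum of relations $\rho_i$ among atoms, each of length at most $\ell$, then $\cost(\rho)\lesssim\ell|\rho|+\ell^2$.
\end{lemma}
\begin{proof}
Assume $\rho\ne0$. For $t\in[0,1]$, the polytope $\{\alpha:0\le\alpha_i\le1,\ \sum_i\alpha_i\rho_i=t\rho\}$ has a vertex with at most $D$ fractional coordinates. Rounding them gives a relation within $D\ell$ of $t\rho$. Do this at the multiples of $1/M$, where $M=\lceil|\rho|/\ell\rceil$, using $0$ and $\rho$ at the ends. The $M$ consecutive differences are relations of length at most $(2D+1)\ell$.
\end{proof}

\section{Overview}

\begin{theorem}\label{main:thm}
There is a two-pass linear sketch of $Z^{O(1)}$ bits, depending only on $N$, $n$ and $Z$, with the following property. For every label-invariant task that has a $(P,s)$-algorithm with error $\delta$ on insertion-only streams, a decoder of the sketch solves the task with error $27\delta+\eps$. The elements may have arbitrary signs, provided that the final frequency vector is legal.
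\end{theorem}

Here the linear map of the second pass depends on the result of the first. Each pass is composable.

\begin{corollary}
If a $(P,s)$-algorithm estimates a label-invariant statistic within a factor $1\pm\alpha$ with probability $2/3$, where $\alpha\le10^{-3}$, then the sketch with $\poly(P,s,L,1/\alpha)$ bits estimates it within $1\pm O(\alpha)$ with probability $2/3$.
\end{corollary}
\begin{proof}
The median of $O(\log(1/\alpha))$ copies has error at most $3\alpha$. Apply the theorem with $\eps=\alpha$, and then Markov's inequality.
\end{proof}

The sketch draws a Poisson WOR sample weighted by the squared working norm. Let $\kappa\ge1$ be a power of two and let $r_x\sim U[0,1]$ be independent. For keys in the support define
\begin{equation}\label{sample:eq}
\pi_x=\min\{1,\kappa\,p(\nu_x)\},\qquad S=\{x:r_x<\pi_x\},\qquad w_x=\mathbf 1[x\in S]/\pi_x .
\end{equation}
By Lemma~\ref{norm:lem}(a), $\E|S|\lesssim\kappa$. The inverse-probability weights $w_x$~\cite{HT} are integers, so we can form a dataset with $w_x$ copies of each item.

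We would like to run $\mathcal A$ on this dataset. But $\mathcal A$ can compute some totals exactly, such as $\sum_x\nu_x$, and would notice the sampling error in them. We therefore calibrate the sample, in the spirit of~\cite{DS}, by adding the formal sum
\[
V=\sum_x(1-w_x)\lambda(\nu_x),
\]
which restores the total count of every atom. Two difficulties remain: $V$ has negative coefficients, and the sketch determines it only up to a relation. The next theorem deals with both. It says that a stock of items can be obtained at small cost, and that relations of small cost are invisible.

\begin{theorem}[Exchange]\label{exchange:thm}
There is a constant $c$ such that the following hold for every $\Gamma$-good multiset $z$.
\begin{enumerate}
\item[(a)] If $\en(C)\le(Z\Gamma)^{-c}$, there is a multiset $z^*\supseteq C$ with $\cost(z^*-z)\le(Z\Gamma)^c\,\en(C)$.
\item[(b)] If $u,u'$ are multisets with $\cost(u-u')\le(Z\Gamma)^{-c}$, then $y+z+u\approx_6y+z+u'$ for every dataset $y$ such that the total frequency is at most $n$.
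\end{enumerate}
\end{theorem}

The second ingredient says that calibrated resampling is invisible once a small stock is present.

\begin{theorem}[Resampling]\label{resample:thm}
Let $0<\zeta<1$ and $\kappa\zeta^2\ge Z^c$, for a large constant $c$. There are a multiset $C$ and a random multiset $C'$, independent of the $r_x$, with $\en(C)\lesssim\zeta$ and $\cost(C'-C)\lesssim\zeta$, such that the following holds. Let $y$ consist of the items of $\nu$ with keys in a fixed set $X$, and let $u_0$ be a fixed multiset such that $y+u_0+C$ has total frequency at most $n$. Then $y+u_0+C'\approx_1y^*$ for a random dataset $y^*$ that, with probability $1-O(\eps)$, consists of $w_x$ copies of $(\nu_x,x)$ for each $x\in X$ and the multiset
\[
u_0+C'+\sum_{x\in X}(1-w_x)\lambda(\nu_x).
\]
\end{theorem}

We prove Theorem~\ref{exchange:thm} in Appendix~\ref{exchange:sec} and Theorem~\ref{resample:thm} in Appendices~\ref{swap:sec} and~\ref{resample:sec}.

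\section{The two-pass method}

Let $\gamma=Z^{-c_1}$ and $\zeta=Z^{-c_2}$, and let $\kappa$ and $B$ be powers of two within a factor $2$ of $Z^{c_3}$ and $Z^{c_4}$. The constants $c_1,\dots,c_4$ are chosen in this order, each sufficiently large given the earlier ones. A {\em rate} is a power of two in $[1/(16n),1]$. All hash functions are independent. Final counter values lie in $[-n,n]$, so counters can be kept modulo $2n+1$.

\begin{trivlist}
\item[$\bullet$] {\bf Pass I:}
For each rate $q\le1/4$, keep $O(L)$ independent {\em norm counters} $\sum_x\xi_x\nu_x$. Each $\xi_x$ is a random sign with probability $q$ and is $0$ otherwise. For each rate $q$, also keep a \texttt{CountSketch}~\cite{CCF} with $O(L)$ rows and $B$ buckets of the keys with $r_x<q$.

\item[$\bullet$] {\bf Selecting keys:}
For a grid point $\theta$, let $\widehat E(\theta)=1/q$ for the largest rate $q\le1/4$ whose norm counters $K$ give $\cos(2\pi\theta K)$ an average of at least $1/2$. Extend $\widehat E$ to $[0,1]$ using the nearest grid point. A key $x$ is a {\em candidate} if, for some rate $q>r_x$, more than half of its buckets at that rate have working norm at least $\frac12\sqrt{q/\kappa}$.

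\item[$\bullet$] {\bf Pass II:}
Count the candidates exactly, and obtain $S$ from~\eqref{sample:eq}. Using a hash function $h:[N]\to[B]$, also keep for each rate $q$ and each $t\in[B]$ the {\em calibration counter}
\[
\sum_{x:h(x)=t}\sigma_{xq}\nu_x,\qquad\text{where }\ \sigma_{xq}=\mathbf 1[r_x<q]-2\cdot\mathbf 1[r_x<q/2].
\]

\item[$\bullet$] {\bf Calibration:}
A key with $\pi_x\ge q$ and $\sigma_{xq}\ne0$ belongs to $S$. Subtract the contributions of these keys from the calibration counters, call the results $d_{qt}$, and set $\widehat V=\sum_{q}q^{-1}\sum_t\lambda(d_{qt})$.

\item[$\bullet$] {\bf Producing an output:}
Mark each key independently with probability $\gamma$. Let $H$ consist of $w_x$ copies of $(\nu_x,x)$ for each unmarked $x\in S$, and let $U=\widehat V+\sum_{x\text{ marked}}w_x\lambda(\nu_x)$. Find a multiset $u'$ minimizing $\cost(u'-U)$. Run $\mathcal A$ on any stream for $H+u'$ and return its named output.
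\end{trivlist}

If a step is undefined or there are more than $B$ candidates, the output is arbitrary. The size is therefore $Z^{O(1)}$. Only the final run of $\mathcal A$ depends on the task.

\begin{lemma}\label{passone:lem}
With probability $1-O(\eps)$, we have $\widehat E=\Theta(E_\nu)$, every key in $S$ is a candidate, and there are at most $B$ candidates.
\end{lemma}
\begin{proof}
Let $F=E_\nu(\theta)-1\le4n$. A norm counter of rate $q\le1/4$ satisfies
\[
\E\cos(2\pi\theta K)=\prod_x\Big(1-\frac q2|1-\e(\theta\nu_x)|^2\Big)\in[e^{-qF},e^{-qF/2}] .
\]
With probability $1-1/N$, all averages at grid points are within $0.05$ of their means. Then a rate passes the test if $qF\le1/2$ and fails it if $qF>2$. Hence $\max\{4,F/2\}\le\widehat E(\theta)\le\max\{4,4F\}$, which proves the first claim. It also follows that each $\pi_x$ is a rate. Fix such an $\widehat E$.

By Lemma~\ref{norm:lem}(a) and Markov's inequality, with probability $1-\eps$,
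\begin{equation}\label{rate:eq}
\sum_{x:r_x<q}\|\nu_x\|^2\lesssim q\qquad\text{for all rates }q .
\end{equation}
Fix such $r_x$. In a bucket of $x$ at rate $q$, the other keys contribute a signed sum whose norm is at most the length of the corresponding sum of the $\lambda(\nu_{x'})$. By~\eqref{moments:eq}, its expected squared norm is $\lesssim q/B$. By the choice of $B$, the norm is at most $0.2\sqrt{q/\kappa}$ with probability $0.9$. With probability $1-1/N$ this holds in more than half of the rows, for all $x$ and $q$.

A key $x\in S$ has $\|\nu_x\|>\sqrt{q/(2\kappa)}$ at the rate $q=\pi_x$, so it is a candidate. A candidate at rate $q$ has $\|\nu_x\|\ge0.3\sqrt{q/\kappa}$, so by~\eqref{rate:eq} there are $\lesssim\kappa$ candidates.
\end{proof}

From now on we fix $\widehat E=\Theta(E_\nu)$, which does not affect the other random choices. We analyze the method with $S$ defined by~\eqref{sample:eq}. By the lemma, this changes the error by $O(\eps)$.

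\begin{lemma}\label{calib:lem}
$\E\,\cost(V-\widehat V)\lesssim\kappa^{-1/4}$.
\end{lemma}
\begin{proof}
As in recursive sketches~\cite{BO13}, we telescope: $1-w_x=\sum_{q>\pi_x}\sigma_{xq}/q$. Therefore $V=\sum_qq^{-1}\sum_tY_{qt}$, where
\[
Y_{qt}=\sum_{x:\,h(x)=t,\ \pi_x<q}\sigma_{xq}\lambda(\nu_x),\qquad \val(Y_{qt})=d_{qt}.
\]
Fix $q$, and let $\rho_t=Y_{qt}-\lambda(d_{qt})$. This is a relation with $|\rho_t|\lesssim|Y_{qt}|$. Given $h$ and the set $\{x:r_x<q\}$, the nonzero $\sigma_{xq}$ are independent random signs. Since $\lambda$ is odd, the $\rho_t$ are then independent and symmetric. Keys with $\pi_x<q$ have $\|\nu_x\|^2<q/\kappa$. So~\eqref{moments:eq} gives $\E|\sum_t\rho_t|^2\lesssim q$ and
\[
\E\sum_t|\rho_t|^4\lesssim q\sum_{x:\pi_x<q}\|\nu_x\|^4+\frac{q^2}B\Big(\sum_x\|\nu_x\|^2\Big)^2\lesssim\frac{q^2}\kappa .
\]
Thus $\E\max_t|\rho_t|^2\lesssim q\kappa^{-1/2}$. Lemma~\ref{walk:lem} and Cauchy--Schwarz give $\E\,\cost(\sum_t\rho_t)\lesssim q\kappa^{-1/4}$. Multiply by the integer $1/q$ and sum over the rates.
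\end{proof}

\begin{proof}[Proof of Theorem~\ref{main:thm}]
We pass from $\nu$ to $H+u'$ in three steps.

{\em Obtaining a stock.}
Let $y$ consist of the unmarked items. Erase the names of the marked items, which costs $k\gamma\le\eps$, and divide them by fair coins into multisets $z_1$ and $z_2$. By Lemma~\ref{norm:lem}(b) we may assume that both are $\Gamma$-good, with $\Gamma=O(\sqrt{L/\gamma})$. Take $C,C'$ from Theorem~\ref{resample:thm}. Theorem~\ref{exchange:thm}(a), applied to $z_1$, gives a multiset $u_0+C$ that does not depend on $C'$. By the choice of $\zeta$, for every outcome of $C'$,
\[
\cost(u_0+C'-z_1)\le\min\{\gamma,(Z\Gamma)^{-c}\}.
\]
Part (b), with $z_2$ as the good multiset, gives $\nu\approx_6y+z_2+u_0+C'$.

{\em Resampling.}
By Theorem~\ref{resample:thm}, the last dataset is $\approx_1$ to one that equals $H+u$ with probability $1-O(\eps)$, where
\[
u=z_2+u_0+C'+\sum_{x\text{ unmarked}}(1-w_x)\lambda(\nu_x).
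\]

{\em Replacing $u$ by $u'$.}
From the definitions,
\[
u-U=(u_0+C'-z_1)+\sum_{x\text{ marked}}\big([\nu_x]-\lambda(\nu_x)\big)+(V-\widehat V).
\]
The first term has cost at most $\gamma$. The second has expected cost $\lesssim\gamma\sum_x\|\nu_x\|^2\lesssim\gamma$. The third is bounded by Lemma~\ref{calib:lem}. So with probability $1-O(\eps)$, $u$ is a multiset with $\cost(u-U)\lesssim\gamma$. By the minimality of $u'$, also $\cost(u-u')\lesssim\gamma$. In particular, $H+u'$ has the same total frequency as $\nu$.

We claim that $E_H=\Theta(E_\nu)$ with probability $1-O(\eps)$. The sum $1+\sum_xw_x|1-\e(\theta\nu_x)|^2$ has mean $E_\nu(\theta)$, and each of its random terms is at most $\widehat E(\theta)/\kappa$. By Bernstein's inequality, it is within $10\%$ of its mean on the whole grid with probability $1-1/N$. The grid suffices because $\sum_xw_x\nu_x\le16n^2\le N$. The marked keys contribute at most $\widehat E(\theta)\sum_{x\text{ marked}}w_x\|\nu_x\|^2$, and this last sum has expectation $\lesssim\gamma$. The claim follows.

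Fix such an outcome, and erase the names in a $(1/Z)$-thinning $z_0$ of $H$. This changes $\mu(H+u)$ and $\mu(H+u')$ by at most $\eps$. By Lemma~\ref{norm:lem}(b) we may assume that $z_0$ is $\Gamma_0$-good with $\Gamma_0\lesssim1$. By the choice of $\gamma$, Theorem~\ref{exchange:thm}(b) applies and gives $H+u\approx_6H+u'$.

Altogether $\nu\approx_{13}H+u'$. The final run of $\mathcal A$ adds $\delta$, for a total of $27\delta+O(\eps)$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Promise problems and limits of the simulation}

The proof used the correctness of $\mathcal A$ on datasets other than the input. This can be avoided when the algorithm accepts deletions. A {\em promise problem} specifies a set of legal vectors and, for each of them, a set of acceptable outputs with keys in its support. We take $Y$ countable and discrete, and require both specifications to commute with permutations of the keys.

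\begin{theorem}\label{promise:thm}
Suppose a $(P,s)$-algorithm solves such a problem with probability $1-\eta$ on all streams of at most $N^2$ signed elements whose intermediate frequencies lie in $[0,2N]$. Then the two-pass sketch with $Z^{O(1)}$ bits solves it with probability $1-\eta-\eps$.
\end{theorem}
\begin{proof}
We build an insertion-only algorithm $\mathcal A'$. It permutes the keys at random and pads its stream with empty steps to length $n$. Let $\nu^{(t)}$ be the permuted vector after step $t$. From its random string it reads independent masks $m_1,\dots,m_{n-1}$, uniform in $\{0,\dots,N-1\}^N$, and it sets $m_0=m_n=0$. At step $t$ it feeds the given algorithm, key by key, the difference between $\nu^{(t)}+m_t$ and $\nu^{(t-1)}+m_{t-1}$. One more pass replaces output keys outside the support by $\bot$. So $\mathcal A'$ is a $(P+1,s+k+O(L))$-algorithm.

The sequence $(\nu^{(t)}+m_t)_{0<t<n}$ is within TV distance $n^2/N\le\eps$ of $(m_t)_{0<t<n}$. Let $\mu(\nu)$ be the output distribution when the latter sequence is used as the intermediate vectors. This defines a label-invariant task on all legal vectors, for which $\mathcal A'$ has error $\eps$. Under the promise, $\mu(\nu)$ is acceptable with probability $1-\eta$. Apply Theorem~\ref{main:thm} and rescale $\eps$.
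\end{proof}

Three features of Theorem~\ref{main:thm} are necessary. First, one pass is not enough: estimating $\sum_x(2+\sin\nu_x)\nu_x^2$ takes subpolynomial space in two passes but not in one~\cite{BCWY}. Second, the size must grow polynomially with $P$. The exact number of distinct keys can be found with $O(n)$ passes and $O(L)$ bits, while two passes need $\Omega(n)$ bits by the disjointness bound~\cite{BJKS}. Third, the median example shows that label invariance cannot be dropped.

\subsection*{Conclusion}
For label-invariant tasks over a large key domain, a calibrated two-pass WOR sample is as powerful as any streaming algorithm, up to a polynomial in passes times space. We leave open the best exponent, efficient decoding, and promise problems for insertion-only algorithms. Our dependence on $1/\eps$ is polynomial, so it is also open whether a general simulation can preserve the $1/\poly(n)$ variation distance that is attainable for $\ell_p$ sampling~\cite{JW,CPW}.

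\appendix

\section{Properties of the frequency norm}\label{norm:sec}

Apart from the added $1$, $E_z$ is the Laplacian spectrum of a Cayley graph, and $\|v\|_z^2$ is the importance of a generator. Bounds like Lemma~\ref{norm:lem}(a) are known from Cayley graph sparsification~\cite{BKLM,HLMPZ}, and our estimate $\widehat E$ follows the characteristic-function sketches of~\cite{Wang,PW}. We give a direct proof, because we also need the generators that it produces.

A collection of integers is {\em dissociated} if its subset sums are distinct. A dissociated subset of $[n]$ of size $m$ has $2^m\le mn+1$, so $m\le d$ for some $d=O(L)$. Every member of a multiset is a $\{0,\pm1\}$-combination of any maximal dissociated subset.

\begin{proof}[Proof of Lemma~\ref{norm:lem}]
(a) Start with $R_0=z$, and let $m_i$ be the number of items in $R_i$. If $m_i\ge2d$, successively remove $M_i=\lfloor m_i/(2d)\rfloor$ maximal dissociated subsets from $R_i$. Let $R_{i+1}$ be their union and $K_i$ the remainder, so that $m_{i+1}\le m_i/2$. If $m_i<2d$, put $K_i=R_i$, take $M_i=1$ maximal dissociated subset of it, and stop.

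The $O(L)$ classes $K_i$ partition $z$, and $M_i\ge m_i/(4d)$. Each $v\in K_i$ is a $\{0,\pm1\}$-combination of each of $M_i$ disjoint subsets $A$. Hence $|1-\e(\theta v)|^2\le d\sum_{a\in A}|1-\e(\theta a)|^2$. Averaging over these subsets gives $\|v\|_z^2\le d/M_i$. So each class contributes at most $4d^2$.

(b) Let $z'$ be the thinning, so $E_{z'}\le E_z$. At a grid point where $\gamma(E_z-1)$ exceeds a large multiple of $L$, Chernoff's bound gives $E_{z'}\ge\gamma E_z/2$ with probability $1-N^{-4}$. At the other points, $E_{z'}\ge1=\Omega(\gamma E_z/L)$.

(c) Cover $[1,n]$ by $O(dL)$ intervals of the form $[a,(1+1/d)a)$. Consider the integers of level $p$ in one interval, and let $v_0$ be the least of them. The differences $v-v_0$ are less than $v_0/d$ and have norm at most $2\sqrt p$. Let $b_1,\dots,b_m$ be a maximal dissociated subset of the nonzero differences. Each of these integers $v$ can be written as
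\[
v=\Big(v_0-\sum_jb_j\Big)+\sum_j(1+\xi_j)b_j,\qquad \xi_j\in\{0,\pm1\},
\]
and the first term is positive. Take as atoms this term and two copies of each $b_j$.
\end{proof}

The next lemma shows that an integer of small norm can be assembled from items of $z$ in many disjoint ways.

\begin{lemma}\label{gen:lem}
Let $z$ have sum at most $n$. There are $O(L^2)$ integers $g_j$, and for each $j$ a family of $N_j\ge0$ {\em groups} of at most $d$ items of $z$, with the following properties.
\begin{enumerate}
\item[(a)] All groups are pairwise disjoint. Each group of $g_j$ has a signed sum equal to $g_j$, and its items $a$ satisfy $\|a\|_z\lesssim N_j^{-1/2}$.
\item[(b)] For some $\Lambda\lesssim1$, every integer $v$ with $\|v\|_z\le1/\Lambda$ equals $\sum_jc_jg_j$ for integers $|c_j|\le\Lambda\|v\|_z\sqrt{N_j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take as the $g_j$ a maximal dissociated subset of each class $K_i$ above. Let $J$ be their total number, and write $M(j)=M_i$ for $g_j\in K_i$. Each $g_j$ has $M(j)$ disjoint candidate groups. By Lemma~\ref{norm:lem}(a), all but a quarter of these contain only items of squared norm $O(L^3/M(j))$. Process the $g_j$ by increasing $M(j)$, and select $N_j=\lfloor M(j)/(4dJ)\rfloor$ such groups that avoid all earlier selections. This is possible because the earlier selections contain at most $M(j)/4$ items.

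(b) Assume $v\ne0$. For $\rho>0$ let $h_j=\lceil\rho\sqrt{M(j)}\,\rceil$. Take independent integers $U_j$ with $\Pr[U_j=t]$ proportional to $\max\{h_j-|t|,0\}^2$. Let $f$ be the square root of the probability mass function of $\sum_jU_jg_j$, and let $\Delta(a)=\|f-f(\cdot-a)\|_2$. The function $\Delta$ is even and subadditive.

Hellinger distance does not increase under maps, so comparing $U_j$ with $U_j+1$ gives
\[
\Delta(g_j)^2\le\frac{2h_j}{\sum_{|t|<h_j}(h_j-|t|)^2}\le\frac3{h_j^2}.
\]
An item $a\in K_i$ therefore has $\Delta(a)^2\le3d^2/(\rho^2M_i)$. Thus $\sum_{a\in z}\Delta(a)^2\le F/\rho^2$, with $F=O(L^4)$. By Parseval's identity and~\eqref{norm:eq},
\[
\Delta(v)^2=\int_0^1|1-\e(\theta v)|^2|\hat f(\theta)|^2d\theta\le\|v\|_z^2\,(1+F/\rho^2).
\]
For $\rho=\sqrt{2F}\,\|v\|_z$ and $\|v\|_z\le1$, this is less than $2$. So the supports of $f$ and $f(\cdot-v)$ meet, and $v=\sum_jc_jg_j$ with $|c_j|\le2(h_j-1)<2\rho\sqrt{M(j)}$. If $N_j\ge1$, then $M(j)\le8dJN_j$. If $N_j=0$, then $M(j)<4dJ$, which forces $c_j=0$ for a suitable $\Lambda$.
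\end{proof}

\section{Proof of Theorem~\ref{exchange:thm}}\label{exchange:sec}

Fix the random string of $\mathcal A$; all bounds on transcripts below hold for each string. Suppose that the stream is a concatenation of segments, each determined by the input of one player. Then $\mathcal A$ gives a deterministic blackboard protocol in which each player writes at most $Ps$ bits. The inputs that lead to a given transcript $\tau$ form a product set. If the inputs $X_t$ are independent, then
\begin{equation}\label{info:eq}
I(X_t;\tau)\le I(X_t;\tau\mid X_{-t})\le Ps .
\end{equation}
We use the Hellinger distance $h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$. It is at least the TV distance, and its square is at most the relative entropy. The following inequality is due to Jayram~\cite{Jay}, and we include a proof.

\begin{lemma}\label{jay:lem}
Suppose each of $m$ players has a default and an alternative input distribution. Let $\Pi_J$ be the transcript distribution when the inputs are independent and exactly the players in $J$ use their alternative. Then $h^2(\Pi_\emptyset,\Pi_{[m]})\le4\sum_th^2(\Pi_\emptyset,\Pi_{\{t\}})$.
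\end{lemma}
\begin{proof}
For disjoint $J,J'$ the product structure gives $\Pi_J\Pi_{J'}=\Pi_\emptyset\Pi_{J\cup J'}$ pointwise, and so $h(\Pi_J,\Pi_{J'})=h(\Pi_\emptyset,\Pi_{J\cup J'})$. Any $\ell$ vectors satisfy $\sum_{i<j}\|v_i-v_j\|_2^2\le\ell\sum_i\|v_i\|_2^2$. Given $\ell$ disjoint sets $J_i$, with $\ell$ even, uniting them along a random perfect matching therefore multiplies $\sum_ih^2(\Pi_\emptyset,\Pi_{J_i})$ by at most $\ell/(\ell-1)$ in expectation. Pad $m$ to a power of two, start from singletons, and use $\prod_{i\ge1}(1-2^{-i})^{-1}<4$.
\end{proof}

\subsection{Merging and separating items}

A {\em merge plan} for a dataset has a set of targets and a set of players. Player $t$ has a subset $J_t$ of the targets and $n_t$ tuples indexed by $J_t$. Each entry of a tuple is an unnamed item or is empty, and no item occurs twice in the plan. To execute the plan, choose one tuple of each player. Each choice is uniform, but the choices may be dependent. For each target, replace the chosen items indexed by it with one unnamed item whose frequency is their sum.

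\begin{lemma}\label{merge:lem}
If $\sum_t1/n_t\le Z^{-2}$, the result $y'$ of executing a merge plan for $y$ satisfies $y\approx_1y'$.
\end{lemma}
\begin{proof}
Give every item and every empty entry an independent uniform key. Each player inserts his own items, and an extra player inserts the rest. Condition on the extra player's keys, so that the named output is a function of the transcript.

For the alternative inputs, make the choices of the plan, draw an independent uniform key for each target, and give each entry of a chosen tuple the key of its target. Given the choices and the target keys, the players' inputs are still independent. On average over these,
\[
\E\,h^2(\Pi_\emptyset,\Pi_{\{t\}})\le\frac1{n_t}\sum_{j=1}^{n_t}I(\text{keys of tuple $j$ of player $t$};\tau)\le\frac{Ps}{n_t},
\]
by the independence of the tuples and~\eqref{info:eq}. By Lemma~\ref{jay:lem}, the two transcript distributions are within $2\sqrt{Ps}/Z\le2\eps$. Except for accidental collisions of keys, which have probability at most $n^2/N$, the two streams represent $y$ and $y'$.
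\end{proof}

Merging can only produce sums of items. To produce differences, we use the information argument for set disjointness~\cite{BJKS}.

\begin{lemma}\label{sep:lem}
Let $K\ge Z^2$. Suppose that $y$ contains, for all $a\in[m]$ and $j\in[K]$, separate unnamed items with frequencies $e_a+\alpha_{aj}$ and $\alpha_{aj}$. Here $e_a>0$ and $\alpha_{aj}\ge0$, and an item of frequency $0$ is absent. Choose $j$ uniformly, and for every $a$ split the item $e_a+\alpha_{aj}$ into the items $e_a$ and $\alpha_{aj}$. The result $y'$ satisfies $y\approx_1y'$.
\end{lemma}
\begin{proof}
Reserve three keys, numbered $1,2,3$, for each pair $(a,j)$. Alice and Bob each have one bit for each $j$. Alice inserts $e_a$ at key $1$ if her bit is $0$, and at key $3$ otherwise. Bob inserts $\alpha_{aj}$ at keys $1$ and $3$ if his bit is $0$, and at keys $1$ and $2$ otherwise. The rest of the stream is fixed. The items with index $j$ are split exactly when both bits are $1$.

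Give each $j$ a random owner, whose bit is uniform, and set the other bit to $0$. Given the owners, all bits are independent, and the transcript has at most $2Ps$ bits of information about them. Fix $j$ and the other owners, and let $\Pi_{bb'}$ be the transcript distribution when the bits at $j$ are $b,b'$. If Alice owns $j$, the information about her bit is at least $h^2(\Pi_{00},\Pi_{10})/4$, and similarly for Bob. On average over $j$ and the other owners, Lemma~\ref{jay:lem} therefore gives $h^2(\Pi_{00},\Pi_{11})=O(Ps/K)=O(\eps^2)$. These two distributions come from streams for $y$ and $y'$.
\end{proof}

\subsection{Creating and exchanging items}

Let $K=\lceil Z^7\rceil$. The next lemma contains part (a) of the theorem.

\begin{lemma}\label{create:lem}
There is a constant $c'$ such that, if $z$ is $\Gamma$-good and $\en(C)\le(Z\Gamma)^{-c'}$, the following holds. There is a random multiset $z^*\supseteq C$, whose distribution depends only on $z$ and $C$, such that always $\cost(z^*-z)\le(Z\Gamma)^{c'}\en(C)$, and $y+z\approx_2y+z^*$ for every dataset of the form $y+z$.
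\end{lemma}
\begin{proof}
Make $K$ {\em requests} for each item of $C$. Write the value of request $a$ as $e_a=\sum_jc_{aj}g_j$, using Lemma~\ref{gen:lem}. For a large $c'$,
\[
K\sum_ac_{aj}^2\le K^2\Lambda^2\Gamma^2\,\en(C)\,N_j\le N_j .
\]
For $t\ge1$ let $J_{jt}=\{a:|c_{aj}|\ge t\}$. For each nonempty $J_{jt}$, set aside $tK$ tuples of groups of $g_j$, each indexed by $J_{jt}$. This needs $K\sum_tt|J_{jt}|\le K\sum_ac_{aj}^2$ groups, so no group has to be used twice. Divide a group indexed by $a$ into a positive and a negative part, whose sums differ by $\mathrm{sign}(c_{aj})g_j$.

Choose one tuple uniformly for each $(j,t)$. For each request $a$, merge the negative parts of its chosen groups into one item $\alpha_a$, and the positive parts into one item, whose frequency is then $e_a+\alpha_a$. This is a merge plan with two targets for each request. It has $d$ players for each $(j,t)$, who make the same choice, and the $i$-th of them holds the $i$-th item of each part. The sum of the reciprocal numbers of tuples is $O(L^4)/K\le Z^{-2}$, so Lemma~\ref{merge:lem} applies.

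Now condition on the choices and apply Lemma~\ref{sep:lem}, with the $K$ requests for each item of $C$ as its $K$ indices. The resulting multiset $z^*$ contains $C$. The difference $z^*-z$ is a sum of one relation for each request. Measured in $\|\cdot\|_z$, the relation of request $a$ has length $\lesssim\sum_{j:N_j>0}|c_{aj}|N_j^{-1/2}\lesssim\|e_a\|_z$. Hence $\cost(z^*-z)\lesssim\Gamma^4\en(C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exchange:thm}(b)]
Write $u-u'=\sum_a(A_a-B_a)$, where $A_a$ and $B_a$ are nonempty multisets of equal value and $\sum_a(|A_a|+|B_a|)^2=\cost(u-u')$.

We design a merge plan with targets $a$. It has a player $(p,t)$ whenever some $A_a$ has at least $t$ items of level $p$. This player holds $tK$ identical tuples, each consisting of a copy of the $t$-th item of level $p$ from every such $A_a$. The sum of the reciprocal numbers of tuples is $O(L^2)/K$. Let $C_A$ be the multiset of all items in the plan. If $A_a$ has $m_{ap}$ items of level $p$, then
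\[
\en(C_A)\le K\sum_{a,p}m_{ap}^2\,p\le2K\sum_a|A_a|^2 .
\]
Whatever tuples are chosen, executing the plan adds $\sum_a([\val(A_a)]-A_a)$ to the dataset. Define a second plan, with items $C_B$, in the same way from the $B_a$.

Apply Lemma~\ref{create:lem} with $C=C_A+C_B$. It gives $y+z+u\approx_2y+z^*+u$ and $y+z+u'\approx_2y+z^*+u'$, with the same $z^*$. Given $z^*$, execute the first plan in $y+z^*+u$ and the second in $y+z^*+u'$. Each is an $\approx_1$ step. The two results are the same dataset, because $u-\sum_aA_a=u'-\sum_aB_a$ and $\val(A_a)=\val(B_a)$.
\end{proof}

\section{A second-order bound for protocols}\label{swap:sec}

Planting one intersection among $T$ coordinates changes the acceptance probability of an $\ell$-bit disjointness protocol by $O(\ell/T)$~\cite{BM}. That is too weak for resampling, which changes nearly all items. We show that two changes interact only at order $T^{-2}$.

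Consider $m\ge2$ players, each holding one column of a binary matrix, and a deterministic blackboard protocol that writes $\ell$ bits and outputs a number in $[0,1]$. For a multiset $Q$ of rows, let $\Phi(Q)$ be the expected output when the matrix consists of $Q$ and $2T$ independent uniform rows, in uniformly random order. A {\em swap} replaces two rows of $Q$ by two rows with the same sum in $\mathbb Z^m$. In this section $\poly$ stands for $(m+\ell+\log T)^{O(1)}$.

\begin{lemma}\label{swap:lem}
Consider two swaps on disjoint pairs of rows of $Q$. Let $Q^1$, $Q^2$ and $Q^{12}$ result from the first, the second and both. Then
\[
|\Phi(Q)-\Phi(Q^1)-\Phi(Q^2)+\Phi(Q^{12})|\le\poly/T^2 .
\]
\end{lemma}

We use the level-$k$ inequality~\cite[Section 9.5]{OD} in the following form. If $X$ is uniform on a subset of a Boolean cube of density $\varrho$, then
\begin{equation}\label{level:eq}
\sum_{1\le|I|\le4}\Big(\E\,(-1)^{\sum_{i\in I}X_i}\Big)^2=O\big((1+\log(1/\varrho))^4\big).
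\end{equation}
For $x\in[0,\infty)^m$, let $g(x)=\prod_jx_j-1-\sum_j(x_j-1)$ and $A(x)=\sum_j|x_j-1|$. Then
\begin{equation}\label{g:eq}
g(x)\ge-2A(x)^2 .
\end{equation}
Indeed, if $A\le1$ then $|g|\le e^A-1-A\le A^2$, and otherwise $g\ge-1-A$.

\begin{proof}[Proof of Lemma~\ref{swap:lem}]
{\em Removing first-order terms.}
Regard each of the two pairs of rows as a $2\times m$ block, and extend $\Phi$ bilinearly to signed measures on the two blocks. For a block $b$ and $J\subseteq[m]$, let $U^b_J$ be the distribution that agrees with $b$ on the columns in $J$ and is uniform on the others. Put
\[
G^b=U^b_{[m]}-\sum_jU^b_{\{j\}}+(m-1)U^b_\emptyset .
\]
If $b$ and $\tilde b$ differ by a swap, then $U^b_{\{j\}}$ and $U^{\tilde b}_{\{j\}}$ are equal up to exchanging the two rows, which does not affect $\Phi$. So the expression in the lemma is a signed sum of four terms of the form $\Phi(G^b,G^{b'})$. We bound one such term.

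Generate the random order by placing the other rows of $Q$, pairing the remaining positions into $T+2$ ordered {\em slots}, and placing the two blocks in uniformly random distinct slots $t,t'$. Condition on the first two steps. Expectations below are over the transcript $\tau$ obtained when all slots are uniform. Let $G(t,t')$ be the density, relative to this distribution, of the signed measure on transcripts induced by $G^b$ in slot $t$ and $G^{b'}$ in slot $t'$. We must show that $\sum_{t\ne t'}\E|G(t,t')|\le\poly$. Since $\E\,G(t,t')=0$, it suffices to bound the negative parts.

{\em Product structure.}
Given $\tau$, the columns are independent. Consider the events that column $j$ agrees with $b$ in slot $t$, that it agrees with $b'$ in slot $t'$, and that it does both. Write their ratios of conditional to unconditional probability as
\[
R_j(t)=1+a_j(t),\quad R'_j(t')=1+a'_j(t'),\quad R_j(t,t')=1+a_j(t)+a'_j(t')+c_j(t,t').
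\]
The first two lie in $[0,4]$. The density induced by $U^b_J$ and $U^{b'}_{J'}$ is the product over the columns of the corresponding ratios. It follows that $G(t,t')$ is the sum of those monomials of $\prod_j(1+a_j+a'_j+c_j)$ that involve $t$ in at least two columns and $t'$ in at least two columns.

Call $\tau$ {\em typical} if its probability is at least $2^{-\ell}/(m^216^mT^2)$. Since $|G|\le4m^216^m$, the other transcripts contribute $O(1)$ to our sum. Let $\alpha(t)$, $\alpha'(t')$ and $\beta(t,t')$ be the sums over $j$ of $|a_j(t)|$, $|a'_j(t')|$ and $|c_j(t,t')|$. Each $a_j$ or $a'_j$ is a signed sum of the three conditional Fourier coefficients within its slot. Each $c_j$ is a signed sum of the nine that meet both slots. So by~\eqref{level:eq}, for typical $\tau$,
\begin{equation}\label{squares:eq}
\sum_t\alpha(t)^2+\sum_{t'}\alpha'(t')^2+\sum_{t\ne t'}\beta(t,t')^2\le\poly .
\end{equation}

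{\em One slot.}
Write $R(t)=(R_j(t))_j$. The variable $g(R(t))$ is the density induced by $G^b$ in slot $t$ alone, so it has mean $0$. By~\eqref{g:eq}, \eqref{squares:eq} and the bound $\alpha\le3m$ on atypical transcripts,
\begin{equation}\label{one:eq}
\sum_t\E|g(R(t))|\le4\sum_t\E\,\alpha(t)^2\le\poly .
\end{equation}
The same holds for $R'$. It also holds after the $j$-th ratio is replaced by $1$, which corresponds to leaving column $j$ uniform. Let $g^{-j}(t')$ denote $g(R'(t'))$ with this replacement.

{\em Light pairs.}
If $\alpha(t),\alpha'(t'),\beta(t,t')\le1$, comparing the monomials of $G$ with those of $e^{\alpha+\alpha'+\beta}$ gives
\[
|G(t,t')|\le e^3\big(\alpha^2\alpha'^2+\alpha\alpha'\beta+\beta^2\big)=O\big(\alpha(t)^2\alpha'(t')^2+\beta(t,t')^2\big).
\]
By~\eqref{squares:eq}, these pairs contribute $\poly$.

{\em Heavy pairs.}
For typical $\tau$, \eqref{squares:eq} gives a set $\mathcal H$ of at most $\poly$ slots that meets every remaining pair. Put $\mathcal H=\emptyset$ for other transcripts. By symmetry it suffices to treat $t\in\mathcal H$.

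Let $w_J(t)=\prod_{j\in J}R_j(t)$. Let $x^J=x^J(t,t')\in[0,4]^m$ have coordinates $R_j(t,t')/R_j(t)$ for $j\in J$ and $R'_j(t')$ for $j\notin J$. Then
\begin{equation}\label{three:eq}
G(t,t')=w_{[m]}(t)\,g(x^{[m]})-\sum_jw_{\{j\}}(t)\,g(x^{\{j\}})+(m-1)\,g(x^\emptyset),
\end{equation}
where terms with $w_J(t)=0$ vanish. We claim that
\begin{equation}\label{cond:eq}
w_J(t)\sum_{t'\ne t}A(x^J)^2\le\poly\cdot(1+w_J(t)).
\end{equation}
If $w_J(t)<1/T$, this follows from $A\le3m$. Otherwise $R_j(t)\ge4^{-m}/T$ for all $j\in J$, and we apply~\eqref{level:eq} to these columns conditioned also on their agreement with $b$ in slot $t$.

By~\eqref{g:eq} and~\eqref{cond:eq}, the negative parts of the first and last terms of~\eqref{three:eq} sum over $t'$ to at most $\poly\cdot(1+w_{[m]}(t))$. Since $w_{[m]}(t)\le|g(R(t))|+1+3m$, the expected sum over $t\in\mathcal H$ is at most $\poly$ by~\eqref{one:eq}. For the middle terms, with $x=x^{\{j\}}$,
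\[
|g(x)|=\Big|x_j\,g^{-j}(t')+(x_j-1)\sum_{i\ne j}(x_i-1)\Big|\le4|g^{-j}(t')|+A(x)^2 .
\]
Now $w_{\{j\}}\le4$, the bound $|\mathcal H|\le\poly$, \eqref{one:eq} and~\eqref{cond:eq} show that they also contribute $\poly$.
\end{proof}

\section{Proof of Theorem~\ref{resample:thm}}\label{resample:sec}

We encode items as rows and resample them one at a time, as in Lindeberg's replacement method. The conclusion is analogous to the indistinguishability of small-range distributions for query algorithms~\cite{Zh}.

\paragraph{The stock.}
Items of a level $p$ with $\kappa p\ge1$ have $w_x=1$. We place them on fixed keys, together with $u_0$. For every other level let $T_p=\lfloor\zeta/p\rfloor\ge\zeta/(2p)$. A {\em row} of level $p$ has one bit for each atom in the list of that level, and $4\lceil L\rceil$ name bits. Its frequency is the sum of the atoms whose bits are set. Encode the names in $[N]$ by distinct strings with at least two ones each, and let all other strings stand for $\bot$. A row has $m=O(L^3)$ bits.

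Let $C$ contain $3T_p$ copies of each atom in the list of each such level. To obtain $C'$, draw $2T_p$ uniform rows for each level, and for each row merge one copy of each of its atoms into a single item. Each row accounts for a relation of length $\lesssim\sqrt p$. Thus $\en(C)\lesssim\zeta$ and $\cost(C'-C)\lesssim\zeta$. With probability $1-1/N$, all the random rows have name $\bot$.

\paragraph{The stream.}
For level $p$, let $Q$ consist of the rows $(\lambda(\nu_x),x)$ of the items of $y$ of that level, and a {\em reserve} of $T_p$ zero rows and $T_p$ copies of each of the $m$ unit rows. Place $Q$ and the $2T_p$ random rows, in uniformly random order, on keys set aside for the level.

The player of an atom column inserts his atom at each key where his bit is $1$. He also inserts it at as many further private keys as are needed to bring his number of insertions to a fixed total, namely the column sum of the initial $Q$ plus $2T_p$. This depends only on his own column, and it accounts for the copies that the random rows left unmerged. Since $T_p\le n$, all levels together use $O(nL^4)\le N$ keys. The resulting stream represents $y+u_0+C'$.

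After the last pass, the players of the name columns write their bits at the output keys. With the other levels and the random string fixed, any $[0,1]$-valued test of the named output is then computed by a protocol for the columns of level $p$, with $\ell\lesssim1$ bits. Let $\Phi$ be the expected value of the test. By Lemma~\ref{swap:lem}, its second differences under swaps in level $p$ are $\lesssim T_p^{-2}$.

\paragraph{Replacing one item.}
To add a copy of an item whose row has $i$ ones, turn $i$ unit rows of the reserve into this row and $i-1$ zero rows. This takes fewer than $m$ swaps. To delete a copy, reverse the operation. The number of rows and the column sums never change, and adding a copy of $(\nu_x,x)$ subtracts $\lambda(\nu_x)$ from the unnamed items.

Let $\phi(j)$ be the value of $\Phi$ when the item has $j$ copies, with the numbers of copies of all other items fixed. Adding two copies uses disjoint sets of rows. So $\phi(j+2)-2\phi(j+1)+\phi(j)$ is a sum of at most $m^2$ second differences of swaps, and its absolute value is $\lesssim T_p^{-2}$. Put $M=1/(\kappa p)$. The weight $w_x$ equals $M$ with probability $1/M$ and $0$ otherwise. Provided that the reserve allows all $0\le j\le M$,
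\begin{equation}\label{step:eq}
|\E\,\phi(w_x)-\phi(1)|=\frac1M\big|\phi(M)-\phi(0)-M(\phi(1)-\phi(0))\big|\lesssim\frac{M}{T_p^2}.
\end{equation}

\paragraph{Replacing all items.}
Go through the items of $y$, replacing each by $w_x$ copies. Stop early if some reserve has fewer than $T_p/2$ rows of one of its $m+1$ types. A step changes these counts by at most $mM\le T_p/2$, so every step taken is feasible. Let $y^*$ be the final dataset.

By Lemma~\ref{norm:lem}(a), level $p$ has $\lesssim1/p$ items. Summing~\eqref{step:eq} over items and levels, the expected value of any test changes by
\[
\lesssim\sum_p\frac1p\cdot\frac1{\kappa p}\cdot\frac{p^2}{\zeta^2}\lesssim\frac1{\kappa\zeta^2}.
\]
This is at most $\eps$ for a large $c$, so $y+u_0+C'\approx_1y^*$.

Finally, each reserve count is a martingale with total variance $\lesssim M/p\lesssim T_p^2/(\kappa\zeta^2)$. By Kolmogorov's maximal inequality and a union bound, the process stops early with probability $\lesssim1/(\kappa\zeta^2)$, which is again at most $\eps$. If it does not stop early, $y^*$ has the stated form. \qed

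\end{document}
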